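# Exact Computational Limits for Classification with Bounded Abstention Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a polynomial-time learner can come to the Bayes optimal classifier when it may abstain on a fraction $\delta$ of its inputs. The input distribution on $\mathbb R^D$ is arbitrary. We assume only that some linear score orders the values of the regression function correctly, apart from inversions of a prescribed kind. We construct a single estimator and prove that, for every assumption of this form and every loss with finitely many actions, it attains the smallest excess risk that any polynomial-time algorithm can guarantee. The lower bound rests on a standard lattice assumption. For the bounded-rate problem, suppose the regression function is uniformly within $\nu/2\le 1/4$ of a monotone function of a linear score. The optimal polynomial-time excess risk is then exactly
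$$\min\Big\{\frac{2\nu}{1+2\nu}-\delta\nu,\ \frac{1-\delta}{2}\Big\}.$$
We also determine how much realizability an efficient learner needs. If one linear score gives the Bayes rule for every abstention cost in a set $\Lambda$, then vanishing excess risk is attainable if and only if $\Lambda$ is dense in $[0,1/2]$.

## 1 Introduction

An abstaining classifier may pass some of its inputs to a slower and more reliable procedure. When that procedure has limited capacity, the goal is to minimize the error subject to a bound $\delta$ on the abstention rate. The optimal rule abstains where the label is noisiest, so the learner must rank inputs by noise level as well as predict their labels.

Shekhar, Ghavamzadeh and Javidi (2019) analyzed two methods for this problem. Their nonparametric classifier takes time exponential in the dimension. Their efficient method searches over fixed abstention costs. Its guarantee assumes, among other conditions, that the model contains the Bayes rule *for every cost*, although only one cost is relevant at the rate $\delta$. This raises two questions. Is so much realizability necessary? When it fails, what is the best that any efficient algorithm can do? We answer both for models based on a linear score.

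**Prior Work.** The Bayes rule goes back to Chow (1957). Plug-in rules were analyzed by Denis and Hebiri (2015) and Shekhar et al. (2019). For a fixed cost, Bartlett and Wegkamp (2008) and Cortes et al. (2016) designed convex surrogates. Bousquet and Zhivotovskiy (2019) and Jiang (2026) obtained distribution-free statistical rates.

Monotone functions of a linear score were learned by Kalai (2004) and Kalai and Sastry (2009) under Lipschitz and boundedness conditions. Guarantees under misspecification use related conditions (Chen et al., 2020; Gollakota et al., 2023; Hu et al., 2024) or a Gaussian marginal (Wang et al., 2025). With an arbitrary marginal and adversarial labels, even weak learning is hard (Daniely, 2016; Tiegel, 2023).

The closest precedent for an exact threshold is a halfspace with Massart noise of rate $\nu$ under the 0–1 loss. Error $\nu+\epsilon$ is attainable (Diakonikolas et al., 2019, 2021). This is optimal for statistical query algorithms (Nasser and Tiegel, 2022), and optimal up to a constant factor under the Learning with Errors (LWE) assumption (Diakonikolas et al., 2022).

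We borrow several techniques. The outer loop of our estimator is multicalibration boosting (Kalai, 2004; Hébert-Johnson et al., 2018). Its use for many losses and constraints at once is due to Gopalan et al. (2022) and Hu et al. (2022). The inner loop adapts the leverage-reducing reweighting of Cohen et al. (2015), a relative of the outlier removal of Blum et al. (1998). Our reduction lifts continuous LWE (Bruna et al., 2021) to monomials, as in Tiegel (2023). Blurring the tails by mixing scales comes from the Massart constructions above.

**Contributions.** **1)** Section 3 introduces *one-sided laws*. They describe how the regression function can be distributed on a region where affine functions do not correlate with the label. **2)** Section 4 shows that these laws mark the limit of efficient learning. Our estimator resolves the regression function up to a mixture of them (Theorem 1), and each of them can be hidden from all efficient algorithms (Theorem 2). **3)** Section 5 deduces the optimal polynomial-time excess risk for every inversion assumption and every loss (Theorem 3). The estimator needs to know neither. **4)** For bounded-rate abstention we obtain the formula in the abstract and the realizability dichotomy (Theorem 4 and its corollaries).

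## 2 Problem Setup

Let $(X,Y)\sim P_{XY}$ take values in $\mathbb R^D\times\{-1,1\}$, with marginal $P_X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. A randomized abstaining classifier $g=(g_{-1},g_1,g_\Delta)$ has risk $R(g)=\mathbb E[\eta g_{-1}+(1-\eta)g_1]$ and abstention rate $A(g)=\mathbb E g_\Delta$. The bounded-rate problem is
$$\min_g R(g)\quad\text{subject to}\quad A(g)\le\delta. \tag{$CA_\delta$}$$

Put $\phi(t)=\min\{t,1-t\}$ and $\phi_\lambda=\min\{\phi,\lambda\}$. Every $g$ satisfies $R(g)+\lambda A(g)\ge\mathbb E\phi_\lambda(\eta)$. The Bayes rule $g^*$ abstains on the mass $\delta$ where $\phi(\eta)$ is largest, randomizing at ties. It gives equality when $\lambda$ is its threshold. Thus, if $\Pi$ is the law of $\eta(X)$, the Bayes risk is
$$R_\delta(\Pi)=\min_{\substack{0\le\chi\le1\\ \int\chi\, d\Pi=1-\delta}}\int\chi\phi\,d\Pi=\max_{0\le\lambda\le1/2}\Big\{\int\phi_\lambda\,d\Pi-\lambda\delta\Big\}. \tag{1}$$
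This is $\frac12$-Lipschitz in $\delta$, and $1$-Lipschitz in $\Pi$ for the Wasserstein distance $W_1$.

We also consider unconstrained problems with a *loss* $\ell:\mathcal A\times\{-1,1\}\to[0,1]$, where $\mathcal A$ is finite. Their Bayes risk is $\mathbb E\phi_\ell(\eta)$, where
$$\phi_\ell(t)=\min_{i\in\mathcal A}\{t\,\ell(i,1)+(1-t)\,\ell(i,-1)\}$$
is concave and $1$-Lipschitz. Abstention at a fixed cost $\lambda$ is the case $\phi_\ell=\phi_\lambda$.

A learner is *efficient* if its running time, and the evaluation time of its output, are polynomial in $D$ and the encoding length of the examples. The output may have any form. The learner *attains* $\gamma$ on a family of distributions if, for each member, with probability at least $2/3$ its output is feasible and has excess risk at most $\gamma$ over the Bayes rule. The polynomial may depend on $\gamma$ and on the problem. The *optimal polynomial-time excess risk* is the infimum of the values attained by efficient learners.

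**Assumptions.** Throughout, $\mathcal J$ is a family of closed subintervals of $[0,1]$. It contains all singletons and is closed under taking subintervals and limits of endpoints.

**(A.1)** *Inversions lie in $\mathcal J$.* There are $w\in\mathbb R^D$ and a set $\mathcal X_0$ of full measure such that, for all $x,x'\in\mathcal X_0$,
$$w\cdot x\le w\cdot x'\ \text{ and }\ \eta(x)>\eta(x')\quad\Longrightarrow\quad[\eta(x'),\eta(x)]\in\mathcal J.$$
We write $\mathfrak P(\mathcal J)$ for the family of these distributions, in all dimensions.

**(A.2)** *Continuous LWE is hard.* Let $v$ be uniform on the unit sphere of $\mathbb R^N$. A *planted* sample is a pair $(G,B)$ with $G\sim\mathcal N(0,I_N)$ and $B=\sqrt N\,v\cdot G+\xi \bmod 1$, where $\xi\sim\mathcal N(0,N^{-2})$ is independent. In a *null* sample, $B$ is uniform and independent of $G$. For every $c>0$, no algorithm running in time $2^{O(N^{1-c})}$ distinguishes planted samples with a common $v$ from null samples with constant advantage.

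Assumption (A.2) is used only for lower bounds. It follows from the corresponding subexponential quantum hardness of worst-case lattice problems (Bruna et al., 2021; see Tiegel, 2023). Assumption (A.1) places no restriction on $P_X$. It has two main instances.

- *Uniform misspecification.* Let $\mathcal J_\nu$ consist of the intervals of length at most $\nu$. Then (A.1) says that $|\eta(x)-u(w\cdot x)|\le\nu/2$ on $\mathcal X_0$ for some nondecreasing $u$. One may take $u(s)=\sup\{\eta(x):x\in\mathcal X_0,\ w\cdot x\le s\}-\nu/2$, with $\sup\emptyset=0$.
- *Realizability at a set of costs.* For $\Lambda\subset(0,1/2)$, let $\mathcal J^\Lambda$ consist of the intervals whose interior avoids $\Lambda\cup(1-\Lambda)$. Then (A.1) says that, for each $\lambda\in\Lambda$, some Bayes rule for the cost $\lambda$ outputs $-1,\Delta,1$ on three consecutive intervals of the score $w\cdot x$.

## 3 One-Sided Laws

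Write $\bar\Pi$ for the mean of a law $\Pi$ on $[0,1]$. We call $\Pi$ *one-sided* for $\mathcal J$ if
$$[\min\operatorname{supp}\Pi,\ \bar\Pi]\in\mathcal J\qquad\text{or}\qquad[\bar\Pi,\ \max\operatorname{supp}\Pi]\in\mathcal J.$$
Let $\mathcal M(\mathcal J)$ be the set of these laws. It contains every point mass. Only one end of the support is restricted. For example, a member of $\mathcal M(\mathcal J_\nu)$ with mean $1/2$ may have an atom at $1$, however small $\nu>0$ is.

A *test function* is a map $\Psi:[0,1]^2\to\mathbb R$ that is $1$-Lipschitz in each argument. Define
$$V(\Psi,\mathcal J)=\sup_{\Pi\in\mathcal M(\mathcal J)}\int\Psi(\bar\Pi,t)\,d\Pi(t).$$

**Proposition 1.** *Assume (A.1). Let $\mu\ll P_X$ be a probability measure with a finite first moment, and let $p\in[0,1]$ and $\sigma\ge0$. Suppose that*
$$|\mathbb E_\mu[(\eta-p)\,l]|\le\sigma\,\mathbb E_\mu|l|\quad\text{for every affine function } l. \tag{2}$$
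*Then $\mathbb E_\mu\Psi(p,\eta)\le V(\Psi,\mathcal J)+9\sigma$ for every test function $\Psi$.*

*Proof outline.* Condition (2) yields a cut of the score such that the mean of $\eta$ above the cut is at most its mean below, up to $6\sigma$. The inversions across this cut bound $\eta$ from below on one side and from above on the other. The details are in Appendix A.

## 4 Plug-in Classifier with Reweighting

We build a partition whose cells, after a slight reweighting, satisfy (2) with $\sigma$ small on average.

**Step 1: Reweighting a cell.** The error in (2) is relative to $\mathbb E_\mu|l|$, while $P_X$ may have no moments at all. The next result uses unlabelled samples to reduce (2) to at most $d=D+1$ bounded correlations.

**Proposition 2.** *Let $\theta,\rho\in(0,1/2)$ and $\kappa=\theta/(32d^3)$. From $m_0=\mathrm{poly}(d,1/\theta,\log(1/\rho))$ samples of any distribution $Q$, one can compute in polynomial time a weight $\omega:\mathbb R^D\to[0,1]$ and at most $d$ features $\psi_j:\mathbb R^D\to[-1,1]$. With probability at least $1-\rho$:*

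1. *$Q(\omega=1)\ge1-\theta$.*
2. *For every affine $l$ there is a vector $v$ with $\omega l=\sum_jv_j\psi_j$ and $\kappa\|v\|_1\le\mathbb E_Q[\omega|l|]$.*

The proof is in Appendix B.1.

**Step 2: Boosting.** Given $\epsilon$, set $\theta=\epsilon/4$, $\alpha=\kappa\epsilon/54$ and $K=\lceil2/\alpha^2\rceil$.

**Algorithm 1.** Maintain a function $f$ with values in the grid $\{0,1/K,\dots,1\}$, starting from $f=0$. Repeat the following at most $K+1$ times, using fresh samples each time.

1. Draw unlabelled points. For each cell $\{f=p\}$ that receives at least $m_0$ of them, apply Proposition 2 to the first $m_0$ to get $\omega^p$ and $\psi^p_j$. Call these cells *fitted*. On other cells set $\psi^p_j=0$.
2. Use labelled points to form empirical estimates $\hat c_{p,j}$ of $c_{p,j}=\mathbb E[\mathbf 1\{f=p\}(\eta-p)\psi^p_j]$.
3. If $\sum_p\max_j|\hat c_{p,j}|\le2\alpha$, return $\hat\eta=f$.
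4. Otherwise, on each cell add $\alpha\operatorname{sign}(\hat c_{p,j})\psi^p_j$ to $f$, for a maximizing $j$. Round the result to the nearest grid value.

If the rounds run out, return the current $f$. The output is evaluated at a new point by replaying the updates.

**Theorem 1.** *For every $P_{XY}$ and $\epsilon,\rho\in(0,1/2)$, Algorithm 1 uses $\mathrm{poly}(D,1/\epsilon,\log(1/\rho))$ samples and runs in time polynomial in their encoding length. With probability at least $1-\rho$,*
$$\sum_p\big|\mathbb E[(\eta-p)\mathbf 1\{\hat\eta=p\}]\big|\le\epsilon, \tag{3}$$
*and, for every $\mathcal J$ with $P_{XY}\in\mathfrak P(\mathcal J)$ and every test function $\Psi$,*
$$\mathbb E\,\Psi(\hat\eta,\eta)\le V(\Psi,\mathcal J)+\epsilon. \tag{4}$$

*Proof outline.* Each update lowers the squared error. At termination, Proposition 1 applies to every reweighted cell. See Appendix B.2.

**Step 3: Choosing where to abstain.** Order the grid by decreasing $\phi(p)$, and draw $O(\epsilon^{-2}\log(1/\rho))$ fresh unlabelled points. The classifier $\hat g$ abstains when $\hat\eta$ lies in an initial segment of this order. It randomizes on the last value so that its empirical abstention rate is $\delta-\epsilon$. If $\delta\le\epsilon$, it never abstains. When it predicts, it outputs the sign of $\hat\eta-1/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\rho$,
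$$\delta-2\epsilon\le A(\hat g)\le\delta\quad\text{for all }\delta\text{ simultaneously}. \tag{5}$$

**Lower Bound.** Our next result is a converse to Theorem 1. Every one-sided law can be made to look like label noise that is independent of the input.

**Theorem 2.** *Let $\Pi\in\mathcal M(\mathcal J)$ not be a point mass, and let $\epsilon>0$ and $C\ge1$. There is $c>0$ such that the following holds for all large $N$. For some $D$ with $N\le D\le2^{N^{1-c}}$, a randomized procedure converts the samples in (A.2) into labelled examples in $\mathbb R^D$. Each example has encoding length at most $D^2$ and takes expected time $\mathrm{poly}(D)$ to produce.*

1. *In the null case, $Y$ is independent of $X$ and $|P(Y=1)-\bar\Pi|\le\epsilon$.*
2. *In the planted case, given $v$, the examples are i.i.d. Their law is within total variation $D^{-C}$ of some $P_v\in\mathfrak P(\mathcal J)$. Under $P_v$, the law of $\eta(X)$ is within $W_1$-distance $\epsilon$ of $\Pi$, and $\eta$ equals an affine function outside a set of mass $\epsilon$.*

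*Proof outline.* We draw the label using a periodic function of $B$ whose values have law close to $\Pi$. A small random dilation of $G$ preserves the oscillation for typical $v\cdot G$ and averages it out in the tails. The score is a polynomial that lies below the regression function and matches it away from the tails. Every inversion then lies between the bottom of the support and the mean. See Appendix B.3.

## 5 Optimal Excess Risk in Polynomial Time

### 5.1 Arbitrary Losses

**Theorem 3.** *Assume (A.2). For every $\mathcal J$ and every loss $\ell$, the optimal polynomial-time excess risk on $\mathfrak P(\mathcal J)$ is*
$$\Gamma_\ell(\mathcal J)=\sup_{\Pi\in\mathcal M(\mathcal J)}\Big\{\phi_\ell(\bar\Pi)-\int\phi_\ell\,d\Pi\Big\}.$$
*Without (A.2), the rule that plays the best action for $\hat\eta(x)$ still has excess risk at most $\Gamma_\ell(\mathcal J)+2\epsilon$. On the event of Theorem 1, this holds for all losses at once.*

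By concavity, it suffices to consider laws on $\{a,1\}$ or $\{0,b\}$ with mean in some $[a,b]\in\mathcal J$. So $\Gamma_\ell(\mathcal J)$ is the largest gap, over these intervals, between $\phi_\ell$ and the corresponding chords. All proofs for this section are in Appendix C.

### 5.2 Bounded-Rate Abstention

Define
$$\Gamma(\delta)=\sup_{\Pi\in\mathcal M(\mathcal J)}\{(1-\delta)\phi(\bar\Pi)-R_\delta(\Pi)\},$$
and let $\Gamma^{\mathrm{cav}}$ be its least concave majorant on $[0,1]$.

**Theorem 4.** *Under (A.1), with probability at least $1-2\rho$, for every $\delta$ the classifier $\hat g$ is feasible and*
$$R(\hat g)-R(g^*)\le\Gamma^{\mathrm{cav}}(\delta)+3\epsilon.$$
*Under (A.2), no efficient learner for $(CA_\delta)$ attains a value below $\Gamma(\delta)$ on $\mathfrak P(\mathcal J)$.*

The two bounds always have the same maximum over $\delta$. They agree at every $\delta$ when $\Gamma$ is concave, as in the next result.

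**Corollary 1.** *Assume (A.2). For $\nu\in[0,1/2]$ and $\delta\in[0,1]$, the optimal polynomial-time excess risk for $(CA_\delta)$ on $\mathfrak P(\mathcal J_\nu)$ is*
$$\min\Big\{\frac{2\nu}{1+2\nu}-\delta\nu,\ \frac{1-\delta}{2}\Big\}.$$

**Corollary 2.** *Assume (A.2) and let $\delta<1$. Let $\nu$ be the length of the longest open subinterval of $[0,1]$ that avoids $\Lambda\cup(1-\Lambda)$. The optimal polynomial-time excess risk for $(CA_\delta)$ on $\mathfrak P(\mathcal J^\Lambda)$ lies between $(1-\delta)\nu/2$ and $2\nu$. It is zero if and only if $\Lambda$ is dense in $[0,1/2]$.*

**Remark 1.** The obstruction is computational. On the instances of Theorem 2, $\eta$ is affine outside mass $\epsilon$. Exact least squares over affine functions clipped to $[0,1]$ therefore reaches squared error $O(\epsilon)$, and hence excess risk $O(\sqrt\epsilon)$, from $\mathrm{poly}(D,1/\epsilon)$ samples.

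**Remark 2.** Using the same score for all costs matters. Suppose that for every $\lambda\le1/2-\epsilon$ the Bayes rule is given by an affine predictor and a separate affine rejector, the parametrization of Cortes et al. (2016). Under (A.2), no efficient learner then attains a value below $(1-\delta)/2$, which is the guarantee of random guessing (Appendix C.4). With a common score, Corollary 2 gives at most $4\epsilon$.

**Remark 3.** Theorem 1 contains the known guarantee for Massart noise. Let $\mathcal J$ consist of the singletons and the subintervals of $[0,\nu]$ and $[1-\nu,1]$. For $\Psi(p,t)=\phi(p)-(\phi(t)-\nu)_+$ we have $V(\Psi,\mathcal J)\le\nu$. Since $\phi(\eta)\le\nu$ under Massart noise, (3) and (4) give error at most $\nu+2\epsilon$.

**Remark 4.** We have not optimized the polynomial in Theorem 1. When $\Gamma(\delta)<\Gamma^{\mathrm{cav}}(\delta)$, Theorem 4 only brackets the answer at that rate.

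## Appendix A: Deferred Proof from Section 3

We prove Proposition 1, working on $\mathcal X_0$. Write $z=w\cdot X$, $V=V(\Psi,\mathcal J)$ and $p'=\mathbb E_\mu\eta$. Taking $l=1$ in (2) gives $|p'-p|\le\sigma$.

If $z$ is $\mu$-almost surely constant, any two values of $\eta$ on that level set span an interval of $\mathcal J$. The law of $\eta$ is then one-sided, and $\mathbb E_\mu\Psi(p,\eta)\le V+\sigma$. Assume from now on that $z$ is not constant.

*Finding a cut.* Let $s_0$ be a median of $z$. By Fubini's theorem and (2) with $l=z-s_0$,
$$\int_{s_0}^\infty\mathbb E_\mu[(\eta-p-\sigma)\mathbf 1\{z>s\}]\,ds+\int_{-\infty}^{s_0}\mathbb E_\mu[(p-\eta-\sigma)\mathbf 1\{z\le s\}]\,ds\le0.$$
The values of $s$ whose tail event has positive mass form a set of positive Lebesgue measure, and the integrand vanishes elsewhere. Hence the integrand is nonpositive at some such $s\ne s_0$.

Put $U_+=\{z>s\}$ and $U_-=\{z\le s\}$. Both have positive mass. Let $m_\pm=\mathbb E_\mu[\eta\mid U_\pm]$. If $s>s_0$, then $\mu(U_+)\le1/2$ and $m_+\le p+\sigma$. It follows that
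$$\mu(U_-)(m_--p)\ge-\sigma-\sigma\mu(U_+)\ge-3\sigma/2.$$
The case $s<s_0$ is symmetric. In both cases,
$$m_+\le p+3\sigma,\qquad m_-\ge p-3\sigma. \tag{6}$$

Let $a=\inf_{U_+}\eta$ and $b=\sup_{U_-}\eta$, so that $a\le m_+$ and $m_-\le b$. If $a\le b$, then $[a,b]\in\mathcal J$, by (A.1) and the closure properties of $\mathcal J$.

*Case 1: $m_+\le m_-$.* Here $a\le m_+\le p'\le m_-\le b$. Transfer a fraction of the measure $\mu|_{U_-\cap\{\eta>p'\}}$ from $\mu|_{U_-}$ to $\mu|_{U_+}$. The integral of $\eta-p'$ over the lower piece is nonnegative when the fraction is $0$ and nonpositive when it is $1$. Choose the fraction that makes it zero.

Each nonzero piece now has mean $p'$. On the upper piece $\eta\ge a$, and on the lower piece $\eta\le b$. Both laws are therefore one-sided, and $\mathbb E_\mu\Psi(p,\eta)\le V+\sigma$.

*Case 2: $m_-<m_+$.* By (6), both means lie within $3\sigma$ of $p$. On $U_+$, contract $\eta$ linearly towards $a$ until its mean is
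$$m'=\min\{m_+,\max\{a,b\}\}\in[m_-,m_+].$$
The resulting law is one-sided, since $[a,m']$ is a singleton or a subinterval of $[a,b]$. The contraction moves $\eta$ by $m_+-m'\le6\sigma$ on average, and $|m'-p|\le3\sigma$. Thus $\mathbb E_\mu[\Psi(p,\eta)\mid U_+]\le V+9\sigma$.

On $U_-$, contract towards $b$ until the mean is $\max\{m_-,\min\{a,b\}\}$. The same bound follows, and averaging the two completes the proof. ∎

## Appendix B: Deferred Proofs from Section 4

### B.1 Proof of Proposition 2

Write $\bar x=(x,1)\in\mathbb R^d$ and $\beta=4d^2/(\theta m_0)$. Give the sample points weights $s_i$, initially all $1$, and define
$$\Sigma=\sum_is_i\bar x_i\bar x_i^\top,\qquad\Sigma_1=\sum_{i:s_i=1}\bar x_i\bar x_i^\top,\qquad t_i=s_i\bar x_i^\top\Sigma^+\bar x_i,$$
where $\Sigma^+$ is the pseudoinverse. Then $\sum_it_i=\operatorname{rank}\Sigma\le d$.

While some $t_i>\beta$, halve that $s_i$. If this leaves $\operatorname{rank}\Sigma_1<\operatorname{rank}\Sigma$, *purge* by setting every weight below $1$ to zero.

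*Few weights change.* A halving decreases $\Sigma$ and preserves its range. It therefore does not decrease $\bar x_j^\top\Sigma^+\bar x_j$ for any $j$ with $s_j>0$. By induction, every index with $0<s_i<1$ has $t_i>\beta/2$. So there are at most $2d/\beta$ such indices at any time.

Each purge lowers the rank. After $d$ purges all weights would be zero, although at most $2d^2/\beta=\theta m_0/2$ points would have been removed. Hence there are at most $d-1$ purges, and at most $\theta m_0/2$ weights ever differ from $1$.

*Termination.* Just before $s_i$ is halved, $\Sigma_1\preceq\Sigma$ and the two matrices have the same range. Thus $\beta<s_i\bar x_i^\top\Sigma_1^+\bar x_i$. The quadratic form depends only on $i$ and a subset of the sample, so it has finitely many possible values. For rational data these have polynomial encoding length. Each weight is therefore halved only polynomially many times.

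*The features.* Let $\mathcal V$ be the range of the final $\Sigma$. By Gram–Schmidt and scaling by powers of two, find a basis $(e_j)$ of $\mathcal V$ with $e_j^\top\Sigma e_k=0$ for $j\ne k$ and $1/4<\beta e_j^\top\Sigma e_j\le1$. Define
$$\omega(x)=\frac{\mathbf 1\{\bar x\in\mathcal V\}}{\max\{1,\max_j|e_j\cdot\bar x|\}},\qquad\psi_j(x)=\omega(x)\,e_j\cdot\bar x.$$
For every affine $l$, the function $\omega l$ is a linear combination of the $\psi_j$.

If $s_i>0$, Cauchy–Schwarz gives $s_i(e_j\cdot\bar x_i)^2\le t_i\,e_j^\top\Sigma e_j\le1$. Hence $\omega(x_i)^2\ge s_i$ for all $i$. In particular, $\omega=1$ on at least a fraction $1-\theta/2$ of the sample. For $\|v\|_1=1$ we have $|v\cdot\psi|\le1$, so
$$\frac1{m_0}\sum_i|v\cdot\psi(x_i)|\ge\frac1{m_0}\sum_is_i\Big(\sum_jv_j\,e_j\cdot\bar x_i\Big)^2\ge\frac{\|v\|_2^2}{4\beta m_0}\ge2\kappa.$$

*Generalization.* The sets $\{\omega=1\}$ and $\{|v\cdot\psi|>t\}$, for $t>0$, are unions of at most two intersections of $O(d)$ halfspaces. The class of all such sets has VC dimension $O(d^2\log d)$. For a polynomial $m_0$, with probability at least $1-\rho$ their empirical and true masses all differ by at most $\kappa\le\theta/2$.

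This proves the first claim. Integrating over $t\in(0,1)$ gives $\mathbb E_Q|v\cdot\psi|\ge\kappa$, and the second claim follows by homogeneity. ∎

### B.2 Proof of Theorem 1

Conditionally on the past and on the cell assignments, the points in a cell are i.i.d. from $Q_p=P_X(\cdot\mid f=p)$. Proposition 2, Hoeffding's inequality and a union bound show that polynomially many samples ensure the following in every round, with probability at least $1-\rho$.

- Every cell of mass at least $\theta/(K+1)$ is fitted. Unfitted cells therefore have total mass at most $\theta$.
- The conclusions of Proposition 2 hold in every fitted cell.
- Each $\hat c_{p,j}$ is within $\alpha/(K+1)$ of $c_{p,j}$.

Assume these events hold. An update adds $\alpha\chi$ to $f$, where $|\chi|\le1$ and $\mathbb E[(\eta-f)\chi]\ge\alpha$. This lowers $\mathbb E(\eta-f)^2$ by at least $\alpha^2$. Clipping to $[0,1]$ cannot raise the squared error, and rounding raises it by at most $1/K\le\alpha^2/2$. So there are at most $2/\alpha^2\le K$ updates, and the algorithm stops with
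$$\sum_p\max_j|c_{p,j}|\le3\alpha.$$

Consider a fitted cell of mass $q_p$ in the last round. Let $\mu_p$ be the probability measure proportional to $\omega^pQ_p$. By Proposition 2, it has a finite first moment, is within total variation $\theta$ of $Q_p$, and satisfies (2) with
$$\sigma_p=\frac{\max_j|c_{p,j}|}{\kappa q_p}.$$
Proposition 1, and (2) with $l=1$, give
$$\mathbb E_{Q_p}\Psi(p,\eta)\le V(\Psi,\mathcal J)+9\sigma_p+\theta,\qquad|\mathbb E_{Q_p}(\eta-p)|\le\sigma_p+\theta.$$
On an unfitted cell, use $\Psi(p,\eta)\le\Psi(p,p)+1\le V(\Psi,\mathcal J)+1$ and $|\eta-p|\le1$.

Since $\sum_pq_p\sigma_p\le3\alpha/\kappa$, the total error in each of (3) and (4) is at most $27\alpha/\kappa+2\theta=\epsilon$. ∎

### B.3 Proof of Theorem 2

Flipping the labels reflects both $\Pi$ and $\mathcal J$. We may therefore assume that $[a,b]\in\mathcal J$, where $a=\min\operatorname{supp}\Pi<b=\bar\Pi$.

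*Step 1: A periodic label function.* Extend the quantile function $F_0$ of $\Pi$ with period $1$. Take a Fejér mean of $F_0$ of high order, contract it slightly towards $(a+b)/2$, and perturb its coefficients to rationals. This gives a trigonometric polynomial $F$ with
$$a<\min F\le\max F<1,\qquad p:=\int_0^1F<b,\qquad\int_0^1|F-F_0|\le\epsilon/2.$$
There is a constant $L\ge1$ with $|F^{(j)}|\le L^j$ for all $j$. Fix a positive constant $\tau<\min\{b-p,\epsilon/(8L)\}$, and put $t_0=\tau^{-2}$.

*Step 2: Random dilation.* Given a sample $(G,B)$, draw $W$ uniformly from $[0,1]$. Set $S=1+\tau W/\sqrt N$ and $G'=G/S$. Conditionally on $W=s$, the density of $G'$ is
$$\varphi_s(g)=(2\pi)^{-N/2}S^Ne^{-S^2\|g\|^2/2}.$$
The shell $\mathcal S=\{g:|\|g\|^2-N|\le2\sqrt N\}$ has standard Gaussian mass at least $1/2$, by Chebyshev's inequality. On it,
$$|\partial_s\log\varphi_s(g)|=\frac{\tau}{\sqrt N}\Big|\frac NS-S\|g\|^2\Big|\le\frac\tau{\sqrt N}\Big(N(S-S^{-1})+2S\sqrt N\Big)\le6.$$

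Accept the sample with probability $e^{-6}\mathbf 1_{\mathcal S}(G')\varphi_0(G')/\varphi_W(G')$, which is at most $1$. The overall acceptance probability is at least $e^{-6}/2$. Given acceptance, $G'$ is a standard Gaussian conditioned on $\mathcal S$, and $W$ is uniform and independent of it. The noise $\xi$ remains independent of both.

Set $Y=1$ with probability $F(B)$, and $Y=-1$ otherwise. The input $X$ will be a function of $G'$. In the null case, $Y$ is independent of $G'$ and $P(Y=1)=p$. This proves the first claim.

In the planted case, put $T=v\cdot G'$. Then $P(Y=1\mid G')=\Phi(T)$, where
$$\Phi(t)=\mathbb E\,F(\sqrt Nt+\tau Wt+\xi).$$
The function $\Phi$ takes values between $\min F$ and $\max F$. With $\Omega=2L\sqrt N$, it satisfies
$$|\Phi^{(j)}|\le\Omega^j,\qquad|\Phi(t)-F(\sqrt Nt)|\le L\Big(\tau|t|+\frac1N\Big),\qquad|\Phi(t)-p|\le\frac1{\tau|t|}. \tag{7}$$
The last bound holds because the integral of $F-p$ over any interval has absolute value at most $1$.

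*Step 3: A polynomial score.* Let $c=1/(28(C+1))$, and let $k$ be the least even integer with $k\ge N^{1-2c}$. Define
$$H(t)=\sum_{j<k}\frac{\Phi^{(j)}(0)}{j!}t^j-\frac{(\Omega t)^k}{k!}.$$
Taylor's theorem gives $0\le\Phi(t)-H(t)\le2(\Omega t)^k/k!$ for every real $t$. For $|t|\le t_0$ and large $N$, this is at most $2(e\Omega t_0/k)^k\le N^{-k/4}$.

Round the coordinates of $G'$ to multiples of $2^{-N}$ to get $\tilde G$, and put $\tilde T=v\cdot\tilde G$. Let $X$ list all monomials of degree at most $3k$ in $\tilde G$. Then $H(\tilde T)$ is a linear function of $X$. For large $N$,
$$N\le D=\binom{N+3k}{3k}\le(eN/k)^{3k}\le N^{7ck}\le2^{N^{1-c}}.$$
In particular, $N^{-k/4}\le D^{-(C+1)}$. Each coordinate of $X$ has $O(N^2)$ bits, so its total length is at most $D^2$. The procedure does not use $v$. Carrying out its real arithmetic with $\mathrm{poly}(N)$ bits changes each example by at most $2^{-N}$ in total variation, which is negligible in what follows.

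Let $P_v$ have the same marginal as $X$ and the regression function
$$\eta=\begin{cases}H(\tilde T),&|\tilde T|\le t_0,\\ \Phi(\tilde T),&|\tilde T|>t_0.\end{cases}$$
For large $N$ we have $a<\eta<1$. The generated examples differ from $P_v$ in total variation by at most $D^{-(C+1)}+\Omega\sqrt N2^{-N}\le D^{-C}$.

*Step 4: The inversions.* Use the score $H(\tilde T)$, and note that $\eta\ge H(\tilde T)$ everywhere. Suppose $x,x'$ have $\tilde T$-values $t,t'$, with $H(t)\le H(t')$ and $\eta(x)>\eta(x')$. Then
$$\eta(x)>\eta(x')\ge H(t')\ge H(t),$$
which forces $|t|>t_0$. By (7), $\eta(x)\le p+\tau<b$. Since $\eta(x')>a$, the inversion lies in $[a,b]$. Thus $P_v\in\mathfrak P(\mathcal J)$.

*Step 5: The law of $\eta$.* Rotational invariance gives $\mathbb ET^2=\mathbb E\|G'\|^2/N\le2$. For large $N$, therefore, $P(|\tilde T|>t_0)\le3\tau^4\le\epsilon$. Outside this event, $\eta$ is affine in $X$. Also, (7) gives
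$$\mathbb E|\eta-F(\sqrt NT)|\le2L\tau+o(1).$$

Conditionally on $\|G'\|$, the variable $T$ is a coordinate of a uniform point on a sphere of radius at least $\sqrt{N/2}$. Its density is symmetric, unimodal and at most $1$. The density of $\sqrt NT$ therefore has variation at most $2/\sqrt N$, so its periodization is uniformly within $2/\sqrt N$ of $1$.

Finally, $F_0$ maps the uniform law to $\Pi$. Hence the $W_1$-distance between the law of $\eta$ and $\Pi$ is at most $\epsilon/2+2L\tau+o(1)\le\epsilon$. ∎

## Appendix C: Deferred Proofs from Section 5

### C.1 Upper Bounds in Theorems 3 and 4

By (3), playing the best action for $\hat\eta$ has risk at most $\mathbb E\phi_\ell(\hat\eta)+\epsilon$. Applying (4) with $\Psi(p,t)=\phi_\ell(p)-\phi_\ell(t)$ proves the upper bound in Theorem 3.

For Theorem 4, feasibility follows from (5). Let $\hat\Pi$ be the law of $\hat\eta(X)$. By (3), (5) and (1),
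$$R(\hat g)\le R_{A(\hat g)}(\hat\Pi)+\epsilon\le R_\delta(\hat\Pi)+2\epsilon\le\mathbb E[(1-g^*_\Delta)\phi(\hat\eta)]+2\epsilon.$$
The last step takes $\chi=\mathbb E[1-g^*_\Delta\mid\hat\eta]$ in (1). Subtract $R(g^*)=\mathbb E[(1-g^*_\Delta)\phi(\eta)]$. For every real $s$ we get
$$R(\hat g)-R(g^*)\le(1-\delta)s+\mathbb E\big(\phi(\hat\eta)-\phi(\eta)-s\big)_++2\epsilon.$$

The first formula in (1) implies that every $\Pi$ satisfies
$$\int\big(\phi(\bar\Pi)-\phi(t)-s\big)_+\,d\Pi(t)=\max_{\delta'\in[0,1]}\big\{(1-\delta')(\phi(\bar\Pi)-s)-R_{\delta'}(\Pi)\big\}. \tag{8}$$
Applying (4) now gives
$$R(\hat g)-R(g^*)\le\sup_{\delta'}\{\Gamma(\delta')+s(\delta'-\delta)\}+3\epsilon.$$
Since $\Gamma$ is Lipschitz, the infimum of this supremum over $s$ is $\Gamma^{\mathrm{cav}}(\delta)$. ∎

### C.2 Lower Bounds in Theorems 3 and 4

Suppose an efficient learner attains $\gamma$, where $0\le\gamma<\Gamma_\ell(\mathcal J)$. Choose $\Pi\in\mathcal M(\mathcal J)$ and $\epsilon>0$ with
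$$\phi_\ell(\bar\Pi)-\int\phi_\ell\,d\Pi\ge\gamma+8\epsilon.$$
This $\Pi$ is not a point mass. Choose $C\ge3$ so that, for large $D$, the learner takes at most $D^{C-1}$ steps on examples of length $D^2$. Run it on the examples of Theorem 2, enforcing its time bounds. Then estimate the risk of its output from $N$ further examples.

In the null case, every rule has risk at least $\phi_\ell(\bar\Pi)-\epsilon$.

In the planted case, the whole sample is within total variation $O(1/D)$ of a sample from $P_v$. Under $P_v$, with probability at least $2/3$ the output has risk at most
$$\int\phi_\ell\,d\Pi+\epsilon+\gamma\le\phi_\ell(\bar\Pi)-7\epsilon.$$

Thresholding the estimate between these values distinguishes the two cases with advantage $2/3-o(1)$. The running time is $\mathrm{poly}(D)=2^{O(N^{1-c})}$, which contradicts (A.2).

For Theorem 4, suppose $0\le\gamma<\Gamma(\delta)$. Choose $\Pi$ and $\epsilon$ so that $\lambda=\phi(\bar\Pi)$ satisfies $(1-\delta)\lambda-R_\delta(\Pi)\ge\gamma+8\epsilon$. This time estimate $R(g)+\lambda A(g)$. In the null case it is at least $\lambda-\epsilon$ for every $g$. For a successful output under $P_v$, it is at most
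$$R_\delta(\Pi)+\epsilon+\gamma+\lambda\delta\le\lambda-7\epsilon.$$
The same contradiction follows. ∎

### C.3 Proofs of the Corollaries

*Corollary 1.* Let $\Pi\in\mathcal M(\mathcal J_\nu)$ have mean $p$. By symmetry, assume its support lies in $[p-\nu,1]$. For $t$ in the support,
$$\big(\phi(p)-\phi(t)-\nu\big)_+\le\frac{1-2\nu}{1+2\nu}\,(t-p+\nu).$$
Indeed, the left side vanishes when $|t-p|\le\nu$. Otherwise it is at most $y-\nu$, where $y=\min\{t-p,1/2\}$, and $(y-\nu)/(y+\nu)$ is nondecreasing in $y$.

Integrating and using (8) with $s=\nu$ gives
$$\Gamma(\delta)\le(1-\delta)\nu+\nu\,\frac{1-2\nu}{1+2\nu}=\frac{2\nu}{1+2\nu}-\delta\nu.$$
Also $\Gamma(\delta)\le(1-\delta)/2$, since $\phi\le1/2$.

For the reverse inequality, put mass $1/(1+2\nu)$ at $1/2-\nu$ and the rest at $1$. This law has mean $1/2$ and is one-sided. It shows that
$$\Gamma(\delta)\ge\frac{1-\delta}2-\Big(\frac12-\nu\Big)\Big(\frac1{1+2\nu}-\delta\Big)_+=\min\Big\{\frac{2\nu}{1+2\nu}-\delta\nu,\ \frac{1-\delta}2\Big\}.$$
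So $\Gamma$ equals this concave function, and the two bounds in Theorem 4 coincide. ∎

*Corollary 2.* We have $\mathcal J^\Lambda\subset\mathcal J_\nu$. The upper bound follows from Corollary 1 when $\nu\le1/2$, and is trivial otherwise.

By symmetry about $1/2$, the family $\mathcal J^\Lambda$ contains an interval $[a,b]\subset[0,1/2]$ of length at least $\nu/2$. The law $\Pi$ on $\{a,1\}$ with mean $b$ is one-sided and has $R_\delta(\Pi)\le(1-\delta)a$. Hence $\Gamma(\delta)\ge(1-\delta)\nu/2$. Finally, $\nu=0$ exactly when $\Lambda$ is dense in $[0,1/2]$. ∎

### C.4 Separate Rejectors

We prove the claim of Remark 2. Apply Appendix B.3 with $\mathcal J$ containing all intervals, $\Pi$ uniform on $\{0,1\}$, and an accuracy parameter no larger than $\epsilon$. By (7), $|\eta-1/2|<\epsilon$ whenever $|\tilde T|>t_0$.

For $\lambda\le1/2-\epsilon$, a Bayes rule therefore predicts $\operatorname{sign}(H(\tilde T)-1/2)$ on the set
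$$\big\{|\tilde T|\le t_0,\ (H(\tilde T)-1/2)^2>(1/2-\lambda)^2\big\}$$
and abstains elsewhere. Along the finite ordered support of $\tilde T$, membership in this set changes at most $2k+2\le3k$ times. It is thus the positivity set of a polynomial in $\tilde T$ of degree at most $3k$. Both the predictor and the rejector are affine in $X$.

Since $R_\delta(\Pi)=0$ and $\phi(\bar\Pi)=1/2$, the argument of Appendix C.2 rules out every value below $(1-\delta)/2$. ∎
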